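# Cluster-Based Randomized Experiments without Cluster Sizes: The Price of Ordinal Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Candogan, Chen and Niazadeh (2023) correlate the treatment assignments of clusters to minimize the worst-case variance of the Horvitz–Thompson estimator. Their optimization takes as input an upper bound on each cluster's outcome, called its size. We ask how much is lost when the designer can compare sizes but does not know them.

Given only a ranking, no experiment can guarantee less than $25/16$ times the variance attainable with known sizes. We construct an experiment that guarantees exactly $25/16$ for every sufficiently small marginal assignment probability $q$. We also determine the exact approximation ratios of matched tuples. At $q=1/2$, they are $9/4$ for pairs and $16/9$ for quadruples, and for every $q$ some tuple size has ratio at most $9/4$. This gives the first guarantee for independent block randomization that is bounded away from 4 uniformly in $q$.

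When the comparisons form an arbitrary partial order, we show that randomly chosen blocks attain the minimax regret up to a logarithmic factor. Regret sublinear in the number of clusters is possible if and only if the width of the order is sublinear.

*Subject classifications:* Variance minimization, robust optimization, cluster-based randomization, ordinal information, approximation ratios.

## 1 Introduction

Online platforms often randomize whole neighborhoods or communities in order to limit interference. These clusters differ widely in scale, and a good experiment accounts for the differences. In the model of Candogan, Chen and Niazadeh (2023), henceforth CCN, the outcome of cluster $i$ is chosen adversarially from $[0,w_i]$. A designer who knows the sizes $w_i$ can reduce the worst-case variance by a factor of up to four relative to independent assignment.

The sizes, however, bound outcomes that have not been observed. In their numerical work, CCN take them to be proportional to the number of users or listings. A platform may be confident that a larger city has a larger range of revenue, yet have no basis for a functional form.

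### 1.1 Our Contributions

We study the following question.

> *How close to the optimal experiment can a designer come if she knows only which clusters are larger than which?*

Our answers involve CCN's *independent block randomization (IBR)* experiments, which treat a fraction $q$ of each block of clusters independently across blocks.

1. We first (in Section 4.1.2) find the exact approximation ratios of experiments that group consecutively ranked clusters into tuples. These improve CCN's guarantees for their optimized IBR experiment, although they use no numerical sizes. They also supply the analysis for small $q$ that CCN leave open in their Remark 4.3.

2. We then (in Section 4.1.3) show that the price of knowing only a ranking is at least $25/16$ for every $q$, and exactly $25/16$ for all $q$ below an absolute constant. The optimal experiment lets the assignments of the largest clusters slightly tilt the number treated in every later block.

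3. In Section 4.2, we show that a ranking suffices for CCN's rate of asymptotic optimality and permits no better rate. For every partial order, a mixture of IBR experiments has minimax regret among all experiments, up to a logarithmic factor.

We do not determine the exact price of a ranking for larger $q$. At $q=1/2$, we place it between $25/16$ and $16/9$.

### 1.2 Related Literature

**Minimax Design with Known Bounds** CCN is the closest work. It proves approximation ratios of $7/3$ at $q=1/2$ and $2$ at $q=1/3$, and its bounds deteriorate as $q$ becomes small. Koike et al. (2024) minimize the largest variance of a subset sum under known marginals. Aronow and Lopatto (2026) show that centering at interval midpoints, with independent sampling, is minimax among unbiased strategies. That remedy requires the numerical bounds. Hull (2026) and Sudijono et al. (2026) also develop minimax theory for bounded outcomes.

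**Blocking and Covariate Balance** Kallus (2018), Bai (2022) and Azriel et al. (2022) give optimality properties of matching and blocking under models for the outcomes. Harshaw et al. (2019) balance numerical covariates, and Cytrynbaum (2026) studies minimax excess variance over classes of outcome functions. In our model the order constrains only the ranges. The outcomes themselves need not be monotone.

**Techniques** Comparing a rank-based rule with the fully informed optimum follows the study of ordinal algorithms in scheduling (Liu et al. 1996). Averaging a variance over random subsets appears in Szegedy and Thorup (2007) and in CCN. Our analysis of partial orders uses the facility-location radii of Mettu and Plaxton (2003) and Bădoiu et al. (2005), and the ball-growing method of Awerbuch (1985).

### 1.3 Notation and Terminology

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\mathbf 1_F$ for the indicator vector of a set $F$. Inequalities between vectors are coordinatewise. A *rounding* of $x$ is a random variable in $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$. Its variance is at most $1/4$, and at most the distance from $x$ to the integers. Throughout, $q\in(0,1/2]$ and

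$$m=\lfloor 1/q\rfloor,\qquad \theta=\frac q{1-q}\in\Big(\frac1m,\frac1{m-1}\Big],\qquad b_q=\frac12+\frac1{4q(1-q)}.$$

## 2 Robust Correlation Design with Ordinal Information

An *experiment* $P$ is a distribution of $Z\in\{0,1\}^n$ with $\mathbb E Z_i=q$ for all $i$. Let $\Sigma=(\sigma_{ij})$ be its correlation matrix. Since $\mathbb E Z_iZ_j\ge0$, we have $\sigma_{ij}\ge-\theta$. For sizes $w\ge0$, let

$$V(P,w)=\max_{0\le y\le w}y^{\mathrm T}\Sigma y,\qquad V^{\mathrm{OPT}}(w)=\min_P V(P,w).$$

By CCN's Lemma 2.1, $V(P,w)$ is the worst-case variance of the Horvitz–Thompson estimator. By their Lemma 4.2,

$$\tfrac14\|w\|^2\le V^{\mathrm{OPT}}(w)\le\|w\|^2. \tag{1}$$

**Rankings** A designer who knows only that $w_1\ge\dots\ge w_n$ must use one experiment for all such $w$. The *price of a ranking* is

$$\rho(q)=\sup_n\ \inf_P\ \sup_{w_1\ge\dots\ge w_n\ge0,\ w\ne0}\ \frac{V(P,w)}{V^{\mathrm{OPT}}(w)}.$$

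The *approximation ratio* of a family of experiments is the supremum of the same quotient over $n$ and $w$.

**Partial Orders** More generally, let $\succeq$ be a partial order on $[n]$. Let $W$ be the set of $w\in[0,1]^n$ with $w_i\ge w_j$ whenever $i\succeq j$. Define

$$\mathrm{Reg}(P)=\max_{w\in W}\big[V(P,w)-V^{\mathrm{OPT}}(w)\big],\qquad \mathrm{Reg}^*=\min_P\mathrm{Reg}(P).$$

A set $F$ is an *up-set* if $\mathbf 1_F\in W$. A set is *convex* if it contains every element lying between two of its elements. Two sets are *incomparable* if no element of one is comparable to an element of the other. The *width* of the order is the largest number of pairwise incomparable elements.

## 3 Rank-Based Experiments

An IBR experiment partitions the clusters into blocks. Independently in each block of $k$ clusters, it treats a uniformly random subset whose cardinality is a rounding of $qk$. We use the following facts from CCN (Proposition 3.1, Lemma 3.3 and Lemma C.1).

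- The correlation within a block lies in $[-1/(k-1),0)$, is nondecreasing in $k$, and equals $-\theta$ if $k\le1/q$.
- Some worst-case outcome has $y_i=w_i$ on the largest few clusters of each block, and $y_i=0$ on the rest.

Let $f_q(k)$ be the worst-case variance of a block of $k$ clusters of size one. Let $V^{\mathrm{DP}}(w)$ be that of the best partition into consecutively ranked blocks, which CCN compute from $w$ by dynamic programming.

The two experiments below use only ranks. If necessary, we complete the last block with dummy clusters of size zero.

**Matched Tuples** The *$k$-tuple experiment* is the IBR experiment whose blocks consist of $k$ consecutive ranks.

**Tilted Blocks** Let $B_0=[m]$. For $b\ge1$, let $B_b$ consist of the next $k_b=\lfloor\lceil qb\rceil/q\rfloor$ ranks. Then $k_1=m$, the number $qk_b$ is within $q$ of an integer, and

$$\max\{m,b\}\le k_b\le m+b.$$

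Put $\ell=\lceil\sqrt m\rceil$ and $\gamma_b=\Lambda/(m+b)$, where $\Lambda\ge0$ is a parameter. The *tilted experiment* has two stages.

1. Treat at most one cluster of $B_0$, each with probability $q$. Set $\xi=\sum_{i\le\ell}(Z_i-q)$.
2. Given the first stage, independently for each $b\ge1$, treat a uniformly random subset of $B_b$ whose cardinality is a rounding of $qk_b-\gamma_b\xi$.

This is well defined if $\Lambda=0$, or if $m$ is large relative to $\Lambda$. Every marginal equals $q$ because $\mathbb E\xi=0$.

## 4 Performance Analysis

### 4.1 Approximation Ratio Analysis

#### 4.1.1 Preparation: Bounds on the Optimal Experiment

We begin with a family of lower bounds that strengthens (1).

**Lemma 4.1** (*Lower Bounds*). *For every $P$, $w$, $t\in(0,1]$ and $0\le u\le w$,*

$$(1+t)^2\,V(P,w)\ \ge\ t\|w\|^2+(1-t)\,w^{\mathrm T}u+\sum_{i\ne j}\sigma_{ij}u_iu_j.$$

These bounds are asymptotically tight when many small clusters offset one large cluster.

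**Lemma 4.2** (*One Large Cluster*). *Fix $q$ and $t\in(0,1)$, and let $D=2/(1-t)$. Let $w^N$ have one entry $1$, then $N$ entries $\varepsilon=\sqrt{D/N}$, then any number of zeros. Then $\limsup_{N\to\infty} V^{\mathrm{OPT}}(w^N)\le1/(1-t^2)$.*

We prove both lemmas in Appendix A.1.

#### 4.1.2 Matched Tuples

**Theorem 4.3** (*Exact Ratio of Matched Tuples*). *Suppose that $2\le k\le1/q$, or that $q=1/2$ and $k=4$. The approximation ratio of the $k$-tuple experiment is exactly*

$$\Big(1+\frac{f_q(k)}k\Big)^2.$$

We prove Theorem 4.3 in Appendix A.2. Table 1 compares it with CCN's bounds.

| $q$ | 1/2 | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 | $\to0$ |
|---|---|---|---|---|---|---|---|
| $k$ | 2 | 4 | 3 | 4 | 5 | 10 | $m$ |
| CCN's bound | 2.50 | 2.33 | 2 | 2.33 | 2.40 | 3.61 | 4 |
| Exact ratio | 9/4 | 16/9 | 16/9 | 16/9 | 169/100 | 529/324 | 25/16 |

Table 1: Approximation ratios of matched tuples.

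For $k=m$, the inequality $\theta>1/m$ gives

$$f_q(m)=\max_{r\le m}\,r\big(1-\theta(r-1)\big)\le\frac{(m+1)^2}{4m},$$

and $f_q(m)=1$ when $m=2$. Hence the ratio is at most $9/4$ for every $q$, and at most $25/16+O(q)$.

#### 4.1.3 The Price of a Ranking

**Theorem 4.4** (*Price of a Ranking*).

1. *For every $q$, we have $25/16\le\rho(q)\le(1+f_q(m)/m)^2$.*
2. *There are absolute constants $\Lambda,q_0>0$ such that, for all $q\le q_0$, all $n$ and all $w_1\ge\dots\ge w_n\ge0$, the tilted experiment satisfies*
$$V(P,w)\le\tfrac{25}{16}V^{\mathrm{OPT}}(w).$$
*In particular, $\rho(q)=25/16$ for $q\le q_0$.*

**Corollary 4.5** (*Ratio of the Optimal IBR Experiment*). *For every $q$, the supremum of $V^{\mathrm{DP}}/V^{\mathrm{OPT}}$ is at least $25/16$ and at most each applicable ratio in Theorem 4.3. It therefore tends to $25/16$ as $q\to0$.*

We prove part 1 and the corollary in Appendix A.3, and part 2 in Appendix A.4. For $q\le q_0$, a ranking thus yields a guarantee at least as good as that of the best IBR experiment with known sizes.

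### 4.2 Asymptotic Optimality

Our upper bounds use the following estimate for a single block.

**Lemma 4.6** (*Variance of a Block*). *Suppose that the sizes in a block $B$ of an IBR experiment are at most $v$. For every $a\in[0,v]$, the worst-case variance of the block is at most*

$$\frac14\sum_{i\in B}w_i^2+b_qv^2+\frac{3v}4\sum_{i\in B}|w_i-a|.$$

The lower bounds come from a conflict that every experiment faces. If the order allows a group of clusters to have either size zero or size one, then the group's treated count must have small variance. This forces negative correlation inside the group, which unequal outcomes can exploit.

**Lemma 4.7** (*Incomparable Pieces*). *Let $\mathcal B$ be a family of disjoint nonempty convex sets. Let $\mathcal A\subseteq\mathcal B$ be a random subfamily whose members are always pairwise incomparable, and let $\pi_B=\mathbb P[B\in\mathcal A]$. For every experiment $P$, some up-set $F$ satisfies*

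$$V(P,\mathbf 1_F)-V^{\mathrm{OPT}}(\mathbf 1_F)\ge\frac1{20}\sum_{B\in\mathcal B}\min\{1,\pi_B|B|\}-b_q.$$

We prove both lemmas in Appendix A.5.

#### 4.2.1 Rankings

**Theorem 4.8** (*Optimal Rate with a Ranking*). *Consider the tilted experiment, either with $\Lambda=0$ and any $q$, or with the parameters of Theorem 4.4. There is a constant $C_q$ such that every sorted $w\neq0$ satisfies*

$$\frac{V(P,w)}{V^{\mathrm{OPT}}(w)}\le1+C_q\frac{w_1}{\|w\|}.$$

*Conversely, if $n$ is a sufficiently large square, every experiment has ratio at least $1+w_1/(40\|w\|)$ at some $w=\mathbf 1_{[N]}$, where $N\to\infty$ as $n\to\infty$.*

We prove Theorem 4.8 in Appendix A.6. The rate is the one that CCN obtain with known sizes in their Theorem 4.8.

#### 4.2.2 Arbitrary Partial Orders

A *randomized IBR experiment* draws a partition at random and then runs the corresponding IBR experiment.

**Theorem 4.9** (*Near-Optimality of Blocking*). *For every partial order on $[n]$ and every $q$, some randomized IBR experiment satisfies*

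$$\mathrm{Reg}(P)\le1100\,b_q^2\,(1+\mathrm{Reg}^*)\log_2\frac{4n}{1+\mathrm{Reg}^*}.$$

Thus, for fixed $q$, if any experiment has regret $\epsilon n\ge1$, then blocking achieves $O(\epsilon n\log(1/\epsilon))$.

**Corollary 4.10** (*When Comparisons Suffice*). *If the order has width $\omega$, then*

$$\frac\omega{20}-b_q\le\mathrm{Reg}^*\le3b_q\sqrt{n\omega}.$$

*For fixed $q$, a sequence of orders therefore has $\mathrm{Reg}^*=o(n)$ if and only if $\omega=o(n)$.*

We prove both results in Appendix A.7.

## 5 Example: Sizes Monotone in Several Covariates

Suppose that size is an unknown nondecreasing function of $d$ covariates, such as population and income. Let the clusters form the grid $[s^{d+1}]^d$ with the coordinatewise order. Then

$$\frac{n^{d/(d+1)}}{20d}-b_q\ \le\ \mathrm{Reg}^*\ \le\ (b_q+d)\,n^{d/(d+1)}. \tag{2}$$

To see this, divide the grid into $s^{d^2}=n^{d/(d+1)}$ cubes of side $s$, indexed by $[s^d]^d$. Distinct cubes whose indices have the same coordinate sum are incomparable, and there are at most $ds^d$ such sums. Choosing a sum uniformly gives $\pi_B|B|\ge1/d$, and Lemma 4.7 gives the lower bound.

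For the upper bound, use the cubes as blocks. The cubes lie on at most $ds^{d(d-1)}$ diagonals in direction $(1,\dots,1)$. Along a diagonal, the ranges of $w$ on the cubes sum to at most one. Now apply Lemma 4.6 with $v=1$ and $a$ equal to any size in the cube, and use (1).

## 6 Conclusion and Further Directions

Much of the benefit of correlated assignment requires only ordinal information. A ranking suffices for asymptotic optimality, and for small $q$ its worst-case price is exactly $25/16$. Under any partial order, blocking is optimal up to a logarithmic factor in regret.

We conjecture that $\rho(q)=25/16$ for all $q$. Our proof needs $q$ to be small, and we have not estimated $q_0$. We also do not know whether the logarithm in Theorem 4.9 is necessary. That theorem is an existence result, and we make no claim about the cost of computing its random partition.

## A Proofs

We use two elementary inequalities. First, let $0\le a\le w$. Averaging over independent $y_i\in\{0,w_i\}$ with means $a_i$ gives

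$$V(P,w)\ge a^{\mathrm T}\Sigma a+\sum_ia_i(w_i-a_i). \tag{3}$$

Second, suppose that the clusters are partitioned into blocks, and that given all treated counts $N_B$, the treated subsets are uniform and independent. Let $\bar y_B$ be the mean of $y$ on $B$. Then

$$y^{\mathrm T}\Sigma y\le\frac{\operatorname{Var}\big(\sum_B\bar y_BN_B\big)}{q(1-q)}+\sum_{B:\,|B|\ge2}\frac{|B|}{|B|-1}\sum_{i\in B}(y_i-\bar y_B)^2. \tag{4}$$

Indeed, given the counts, the sums $\sum_{i\in B}(y_i-\bar y_B)Z_i$ are independent and centered. Each has variance $q(1-q)(1-\sigma_B)\sum_{i\in B}(y_i-\bar y_B)^2$, where the common correlation $\sigma_B$ within $B$ is at least $-1/(|B|-1)$.

### A.1 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* The right-hand side is affine in each $u_i$, so we may assume that $u_i\in\{0,w_i\}$. Put $v=w-u$, $p=t/(1+t)$ and $|x|_\Sigma^2=x^{\mathrm T}\Sigma x$. Apply (3) with $a=u+pv$ and with $a=(1-p)v$, and average with weights $1-p$ and $p$:

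$$\begin{aligned}V(P,w)&\ge p(1-p)\|v\|^2+(1-p)|u+pv|_\Sigma^2+p(1-p)^2|v|_\Sigma^2\\&=p(1-p)\|v\|^2+(1-p)^2|u|_\Sigma^2+p(1-p)|w|_\Sigma^2.\end{aligned}$$

Drop the last term and divide by $(1-p)^2=(1+t)^{-2}$. The result is $t\|v\|^2+|u|^2_\Sigma$, which equals the claimed bound. ∎

*Lemma 4.2.* Given $Z_1$, treat a uniformly random subset of the $N$ small clusters whose cardinality is a rounding of $qN-(Z_1-q)/\varepsilon$. This is feasible for large $N$ and has the correct marginals. If $y$ has mean $p\varepsilon$ on the small clusters, then (4) gives, uniformly in $y$,

$$y^{\mathrm T}\Sigma y\le(y_1-p)^2+Dp(1-p)+o(1).$$

By convexity we may take $y_1\in\{0,1\}$. In both cases, the maximum of the main term over $p$ is $D^2/(4(D-1))=1/(1-t^2)$. ∎

### A.2 Proof of Theorem 4.3

Let $t=f_q(k)/k\in(0,1)$.

**Lower Bound.** On $w^N$, the first block contributes at least $1$. At least $N/k-2$ further blocks each contribute $\varepsilon^2f_q(k)$. Hence

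$$V(P,w^N)\ge1+tD-o(1)=\frac{1+t}{1-t}-o(1).$$

By Lemma 4.2, the ratio is at least $(1+t)^2$.

**Upper Bound for $k\le1/q$.** For a block with sizes $x_1\ge\dots\ge x_k$ and $0\le r\le k$, let

$$A_r(x)=\sum_{i\le r}x_i^2-\theta\sum_{i\ne j\le r}x_ix_j,\qquad H_r(x)=A_r(x)-t\sum_{i\le r}x_i^2.$$

The block's worst-case variance is $g(x)=\max_rA_r(x)$. Let $H(x)=\max_rH_r(x)$. With $\beta_i=1-t-2\theta(i-1)$, sortedness gives

$$H_i(x)-H_{i-1}(x)\le\beta_ix_i^2.$$

The partial sums $s_r=\sum_{i\le r}\beta_i=H_r(\mathbf 1)$ satisfy $s_r\le f_q(k)-tr=t(k-r)$. Let $r^*$ be the number of positive $\beta_i$ with $i\le k$, and let $\phi=s_{r^*}$. Then $H(x)\le\phi x_1^2$. We claim that

$$g(x)\le t\|x\|^2+H(x)-\phi x_k^2. \tag{5}$$

If $r$ attains $g(x)$, then $g(x)-t\|x\|^2\le H_r(x)-t(k-r)x_k^2$. If $r\le r^*$, then $t(k-r)\ge t(k-r^*)\ge\phi$, and (5) follows. If $r>r^*$, then (5) follows from

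$$H_r(x)\le H_{r^*}(x)+(s_r-\phi)x_k^2\le H(x)+\big(t(k-r)-\phi\big)x_k^2.$$

Now sum (5) over the blocks. For each block after the first, its term $H$ is at most the term $\phi x_k^2$ of the preceding block. Therefore

$$V(P,w)\le t\|w\|^2+H(w_1,\dots,w_k).$$

Apply Lemma 4.1 to an optimal experiment, with $u=w$ on the prefix that attains $H$ and $u=0$ elsewhere. Since its correlations are at least $-\theta$, the right-hand side is at most $(1+t)^2V^{\mathrm{OPT}}(w)$.

**Upper Bound for $q=1/2$, $k=4$.** Here the correlation is $-1/3$ and $t=1/3$. Adding the third or fourth cluster to a prefix does not increase the variance, so a block contributes at most $x_1^2+x_2^2/3$. Moreover,

$$w_{4j+1}^2\le\tfrac13\big(w_{4j-1}^2+w_{4j}^2+w_{4j+1}^2\big)\qquad(j\ge1).$$

Hence $V(P,w)\le w_1^2+\frac13\sum_{i\ge2}w_i^2$. Lemma 4.1 with $u=(w_1,0,\dots,0)$ completes the proof. ∎

### A.3 Proofs of Theorem 4.4, Part 1, and Corollary 4.5

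The upper bounds follow from Theorem 4.3. For the corollary, note that deleting dummy clusters from a block does not increase its correlation.

For the lower bounds, take $t=1/4$ in Lemma 4.2. Then $D=8/3$ and $V^{\mathrm{OPT}}(w^N)\le16/15+o(1)$. Inequality (3) with $a=(1,\varepsilon/2,\dots,\varepsilon/2,0,\dots,0)$ gives

$$V(P,w^N)\ge\frac53+\varepsilon\sum_{j=2}^{N+1}\sigma_{1j}. \tag{6}$$

In any IBR experiment the sum is at least $-1$. Since $(5/3)/(16/15)=25/16$, this proves the corollary.

For a general experiment, we find a scale at which the first cluster is not offset. Let $n=4^{2K}$, and suppose that $P$ has ratio at most $2$ on sorted vectors, since otherwise there is nothing to prove. The vector

$$z=\sum_{h=K+1}^{2K}2^{-h}\mathbf 1_{[4^h]}$$

is sorted, and $\|z\|^2=\sum_{h,h'}2^{-|h-h'|}\le3K$. By (1), $z^{\mathrm T}\Sigma z\le6K$. By Cauchy–Schwarz, $|(\Sigma z)_1|\le\sqrt{6K}$. Hence some $h\in(K,2K]$ has

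$$2^{-h}\sum_{j\le4^h}\sigma_{1j}\ge-\sqrt{6/K}.$$

With $N=4^h-1$, the right-hand side of (6) is at least $5/3-o(1)$ as $K\to\infty$. ∎

### A.4 Proof of Theorem 4.4, Part 2

We first choose $\Lambda\ge1$ large, and then take $m$ large relative to $\Lambda$. Constants in $O(\cdot)$ are absolute. Terms $o(1)$ tend to zero as $m\to\infty$ with $\Lambda$ fixed. We extend $w$ by zeros as needed.

**Step 1: The Variance of the Tilted Experiment.** Let $0\le y\le w$, and let $\bar y_b$ be the mean of $y$ on $B_b$. Define

$$A(y)=\sum_{i\le m}y_i^2-\theta\sum_{i\ne j\le m}y_iy_j,\qquad \Gamma=\sum_{b\ge1}\gamma_b\bar y_b,$$

$$\zeta=\frac{\operatorname{Cov}\big(\sum_{i\le m}y_iZ_i,\ \xi\big)}{q(1-q)}=\frac1{1-q}\Big(\sum_{i\le\ell}y_i-q\ell\sum_{i\le m}y_i\Big).$$

The count in block $b$ is $qk_b-\gamma_b\xi+e_b$. Given the first stage, the errors $e_b$ are independent and centered. Also,

$$\mathbb Ee_b^2\le q+\gamma_b\mathbb E|\xi|\le q+2\gamma_bq\ell\le4q(1-q),\qquad \operatorname{Var}\xi\le\ell q(1-q).$$

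Apply (4), regarding the clusters of $B_0$ as singletons. This gives

$$y^{\mathrm T}\Sigma y\le A(y)+\sum_{b\ge1}Q_b(y)+\mathcal E, \tag{7}$$

where

$$Q_b(y)=\frac{k_b}{k_b-1}\sum_{i\in B_b}(y_i-\bar y_b)^2-24\bar y_b^2,\qquad \mathcal E=28\sum_{b\ge1}\bar y_b^2-2\zeta\Gamma+\ell\Gamma^2.$$

**Step 2: The Later Blocks.** Let $L=m+\lfloor m/8\rfloor$, $c=w_m$ and $c'=w_L$. We show that

$$\sum_{b\ge1}Q_b(y)\le\frac14\sum_{i>m}w_i^2+\mathcal D,\qquad \mathcal D=\Big(\frac{5m}{64}+1\Big)c^2+\frac m{16}c'^2. \tag{8}$$

The form $Q=\sum_bQ_b$ has nonpositive off-diagonal coefficients, and $y_iy_j\ge\min\{y_i^2,y_j^2\}$. Hence

$$Q(y)\le\int_0^\infty Q(\mathbf 1_{S_\tau})\,d\tau,\qquad S_\tau=\{i>m:y_i^2>\tau\}.$$

The set $S_\tau$ lies in the interval $I_\tau=\{i>m:w_i^2>\tau\}$. If $S_\tau$ contains a fraction $x$ of a block of size $k\ge32$, that block contributes at most

$$kx(1-x)+2x-24x^2.$$

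The quantity $2x-24x^2$ is at most $-1$ for $x\ge1/4$, and at most $1/2$ otherwise. Considering the two ranges separately shows that the contribution is at most $k/4-1$, and also at most $kx/4+9k/64$.

Suppose that $I_\tau$ consists of $b-1$ full blocks and part of $B_b$. Using the first bound for the full blocks and the second for $B_b$,

$$Q(\mathbf 1_{S_\tau})-\frac{|I_\tau|}4\le-(b-1)+\frac{9(m+b)}{64}\le\frac{9m}{64}+1.$$

If $\tau\ge c'^2$, only $B_1$ is involved and $x\le1/8$. The bound then improves to $mx(3/4-x)+1\le5m/64+1$. If $\tau\ge c^2$, then $I_\tau$ is empty. Integrating over $\tau$ proves (8).

**Step 3: The Optimal Experiment.** Let $g$ be the maximum of $A$ over $0\le y\le w$. It is attained by a vector $u^0$ that equals $w$ on a prefix $[r]$ and vanishes elsewhere. We may take $r\le m/2+1$, since adding cluster $i$ to a prefix changes $A$ by at most $w_i^2(1-2\theta(i-1))$. Put

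$$\Delta_0=\frac{25}{16}V^{\mathrm{OPT}}(w)-g-\frac14\sum_{i>m}w_i^2.$$

Let $\sigma^*_{ij}$ be the correlations of an optimal experiment. Define

$$J(u)=\tfrac34w^{\mathrm T}u+\sum_{i\ne j}\sigma^*_{ij}u_iu_j.$$

Let $J_0(u)$ be the same expression with each $\sigma^*_{ij}$ replaced by $-\theta$, so that $J_0(u)\le J(u)$ for $u\ge0$. Lemma 4.1 with $t=1/4$ gives, for $0\le u\le w$,

$$\Delta_0\ge\frac14\sum_{r<i\le m}w_i^2+J(u)-J_0(u^0). \tag{9}$$

We claim that there is an absolute constant $\eta>0$ such that, for all large $m$,

$$\Delta_0\ge\mathcal D+\eta mc^2. \tag{10}$$

For $c=0$, this follows from (9) with $u=u^0$. So if the claim fails, there is a sequence of instances with $m\to\infty$, $c>0$ and

$$\frac{\Delta_0}{mc^2}\le\frac5{64}+\frac{c'^2}{16c^2}+o(1)\le\frac9{64}+o(1). \tag{11}$$

Let $s=r/m$, and let $a\ge c$ be the mean of $w_1,\dots,w_r$. Taking $u=u^0$ in (9) gives $\Delta_0/(mc^2)\ge(1-s)/4$. Thus $s>2/5$ eventually.

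Next take $u=u^0-\beta\mathbf 1_{[r]}$ with $\beta=c(1-3/(8s))$. Then

$$\begin{aligned}J_0(u)-J_0(u^0)&=\beta ra\big(2\theta(r-1)-\tfrac34\big)-\theta r(r-1)\beta^2\\&=(1+o(1))\,mc^2\big(s-\tfrac38\big)^2\big(2a/c-1\big).\end{aligned}$$

We have the identity $(1-s)/4+(s-3/8)^2=9/64+(s-1/2)^2$. Therefore (9) and (11) force

$$s\to1/2,\qquad a/c\to1,\qquad c'/c\to1.$$

Finally, take $u_i=w_i-5c'/8$ for $i\le r$, $u_i=3c'/8$ for $r<i\le L$, and $u_i=0$ otherwise. We have $u_i\ge3c'/8$ on $[L]$ and $\sigma^*_{ij}+\theta\ge0$. Positive semidefiniteness gives $\sum_{i\ne j\le L}\sigma^*_{ij}\ge-L$. Hence

$$J(u)-J_0(u)\ge\frac9{64}c'^2L\big(\theta(L-1)-1\big)=\Big(\frac{81}{4096}+o(1)\Big)mc^2.$$

The coordinate sums of $u$ and $u^0$ are $(27/64+o(1))mc$ and $(1/2+o(1))mc$. Moreover, $\|u\|^2-\|u^0\|^2=O(mc^2)$ and $w^{\mathrm T}(u-u^0)\ge-(5/64+o(1))mc^2$. Thus

$$\frac{J_0(u)-J_0(u^0)}{mc^2}\ge-\frac{15}{256}+\frac14-\frac{729}{4096}-o(1)=\frac{55}{4096}-o(1).$$

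Now (9) gives

$$\frac{\Delta_0}{mc^2}\ge\frac18+\frac{136}{4096}-o(1)=\frac{81}{512}-o(1).$$

This contradicts (11), since $9/64=72/512$. So (10) holds.

**Step 4: The Effect of the Tilt.** Normalize $\|w\|=1$. At least $b(m+b)/4$ clusters precede $B_b$, so

$$\max_{i\in B_b}w_i\le\frac{2\|w\|}{\sqrt{b(m+b)}}\qquad(b\ge1). \tag{12}$$

It follows that

$$\Gamma\le2\Lambda\int_0^\infty x^{-1/2}(m+x)^{-3/2}\,dx=\frac{4\Lambda}m.$$

Also, $\sum_b\bar y_b^2\le1/m$ and $\zeta\ge-\theta\ell\sqrt m\ge-2$. Hence $\mathcal E\le50\Lambda/m$ for large $m$.

Suppose that $y^{\mathrm T}\Sigma y>\frac{25}{16}V^{\mathrm{OPT}}(w)$. By convexity, we may assume that $y_i\in\{0,w_i\}$. Let $\Delta=\Delta_0+g-A(y)\ge\Delta_0$. By (7), (8) and (10),

$$\mathcal D+\eta mc^2\le\Delta<\mathcal D+\mathcal E.$$

Therefore

$$\mathcal E>0,\qquad c=O(\sqrt\Lambda/m),\qquad \Delta=O(\Lambda/m). \tag{13}$$

We deduce that $\zeta\ge1/10$. Let $G=\sum_{i\le\ell}w_i$.

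- By (1) and the definition of $\Delta$, we have $A(y)\ge9/64-\Delta$. Also, $A(y)\le\sum_{i\le m}w_i^2\le G^2+m(G/\ell)^2\le2G^2$. Hence $G\ge1/4$.
- Apply (9) with $u$ equal to $y$ on $[m]$ and zero elsewhere. This gives $\sum_{i\le m:\,y_i=0}w_i^2\le4\Delta$. Hence $\sum_{i\le\ell}y_i\ge G-\sqrt{4\ell\Delta}=G-o(1)$.
- Apply (9) with $u=u^0$. This gives $\sum_{r<i\le m}w_i^2\le4\Delta$. Hence $\sum_{i\le m}w_i\le(m/2+1)G/\ell+\sqrt{4m\Delta}$, and so $q\ell\sum_{i\le m}y_i\le(1/2+1/m)G+o(1)$.

Together these give $\zeta\ge(1/2-1/m)G-o(1)\ge1/10$.

By (12) and (13), there is an absolute constant $C$ such that

$$\bar y_b\le\min\{c,2/b\}\le\frac{C\sqrt\Lambda}{m+b}=\frac{C\gamma_b}{\sqrt\Lambda}.$$

Consequently,

$$\mathcal E\le\Gamma\Big(\frac{28C}{\sqrt\Lambda}-\frac15+\frac{4\ell\Lambda}m\Big).$$

This is nonpositive when $\Lambda$, and then $m$, are large enough, which contradicts (13). ∎

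### A.5 Proofs of Lemmas 4.6 and 4.7

*Lemma 4.6.* The treated count has variance at most $1/4$, and $\sum_{i\in B}(y_i-\bar y_B)^2\le|B|v^2/4$. So (4) bounds the block's variance by

$$b_qv^2+\sum_{i\in B}(y_i-\bar y_B)^2\le b_qv^2+\sum_{i\in B}(y_i-a/2)^2.$$

Now use $|y_i-a/2|\le(w_i+|w_i-a|)/2$. ∎

*Lemma 4.7.* Let $R$ be the maximum of $V(P,\mathbf 1_F)-|F|/4$ over up-sets $F$. Put $\alpha_B=\min\{1,\pi_B|B|\}$ and $T_B=\mathbf 1_B^{\mathrm T}\Sigma\mathbf 1_B$. Lemma 4.6 gives $V^{\mathrm{OPT}}(\mathbf 1_F)\le|F|/4+b_q$, so it suffices to prove $\sum_B\alpha_B\le20R$.

By (3) with $a=\mathbf 1_F/2$, every up-set has $\mathbf 1_F^{\mathrm T}\Sigma\mathbf 1_F\le4R$. Given $\mathcal A$, let $U$ consist of the elements outside $\bigcup\mathcal A$ that lie above some element of $\bigcup\mathcal A$. By convexity and incomparability, no element of $\bigcup\mathcal A$ lies above an element of $U$. Hence the union of $U$ with any members of $\mathcal A$ is an up-set. Including each member independently with probability $1/2$ and averaging gives

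$$\frac14\sum_B\pi_BT_B\le4R. \tag{14}$$

Next, choose fair signs $s_i$ with correlation $-\alpha_B/|B|$ inside each $B$, independently across the sets $B$ and the remaining elements. Such signs are a mixture of independent signs and a uniformly random balanced split, whose correlation is at most $-1/|B|$. The outcome $y=(\mathbf 1+s)/2$ is feasible for $F=[n]$, and

$$4\,\mathbb E\,y^{\mathrm T}\Sigma y=\mathbf 1^{\mathrm T}\Sigma\mathbf 1+n+\sum_B\alpha_B\Big(1-\frac{T_B}{|B|}\Big).$$

Thus the last sum is at most $4R$. Since $\alpha_B/|B|\le\pi_B$, inequality (14) gives $\sum_B\alpha_B\le4R+16R$. ∎

### A.6 Proof of Theorem 4.8

Let $v_b$ be the largest size in $B_b$, with $v_b=0$ beyond the last block. Inequality (12) holds for every $q$, so $v_b\le\min\{w_1,2\|w\|/b\}$. Hence $\sum_{b\ge0}v_b^2\le5w_1\|w\|$.

For $\Lambda=0$, apply Lemma 4.6 with $a=v=v_b$:

$$V(P,w)-\tfrac14\|w\|^2\le b_q\sum_{b\ge0}v_b^2+\sum_{b\ge0}(m+b)(v_b^2-v_{b+1}^2).$$

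By summation by parts, this is $O_q(w_1\|w\|)$.

For the parameters of Theorem 4.4, use (7) and (8). We have $A(y)+\mathcal D=O_q(w_1^2)$ and $|\zeta|\le2\ell w_1$. Since $v_b\le\sqrt{2w_1\|w\|/b}$, we also have $\Gamma\le4\Lambda\sqrt{w_1\|w\|}$. The same bound follows. In both cases, (1) gives the stated ratio.

For the converse, the argument for (2) with $d=1$ gives an up-set $[N]$ with

$$V(P,\mathbf 1_{[N]})-V^{\mathrm{OPT}}(\mathbf 1_{[N]})\ge\frac{\sqrt n}{20}-b_q\ge\frac{\sqrt n}{40}.$$

Divide by $V^{\mathrm{OPT}}\le N$ and use $N\le n$. The left-hand side is at most $N^2$, so $N\to\infty$. ∎

### A.7 Proofs of Theorem 4.9 and Corollary 4.10

**Step 1: A Facility-Location Game.** A map $\kappa:[n]\to[n]$ partitions the clusters into its fibers. For an up-set $F$, define

$$\mathrm{cost}(\kappa,F)=|\kappa([n])|+\sum_i\big|\mathbf 1_F(i)-\mathbf 1_F(\kappa(i))\big|.$$

For $w\in W$, the level sets $F_\tau=\{i:w_i>\tau\}$ are up-sets. By Lemma 4.6 and (1), the IBR experiment defined by $\kappa$ has regret at $w$ of at most $b_q\int_0^1\mathrm{cost}(\kappa,F_\tau)\,d\tau$.

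Let $\nu$ be the value of the finite zero-sum game with this cost. By the minimax theorem, some randomized IBR experiment has regret at most $b_q\nu$. Moreover, there is a distribution $\mu$ on up-sets with

$$\nu=\min_\kappa\Big[|\kappa([n])|+\sum_id(i,\kappa(i))\Big],\qquad d(i,j)=\mathbb E_\mu|\mathbf 1_F(i)-\mathbf 1_F(j)|.$$

The function $d$ is a pseudometric. Let $p(i)=\mathbb P_\mu[i\in F]$. If $i\succeq j$, then $d(i,j)=p(i)-p(j)$. In particular,

$$d(i,j)>|p(i)-p(j)|\ \Longrightarrow\ i\text{ and }j\text{ are incomparable}. \tag{15}$$

**Step 2: Radii.** Let $\mathrm{Ball}(i,r)$ be the closed ball for $d$, and define

$$r_i=\min\{r>0:\ r\,|\mathrm{Ball}(i,r)|\ge1\}\in[1/n,1].$$

Scan the clusters in increasing order of $r_i$. Make $i$ a center if no existing center is within distance $3r_i$. Every $i$ is then within $3r_i$ of a center, and the balls $\mathrm{Ball}(z,r_z)$ around the centers $z$ are disjoint.

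Each $j\in\mathrm{Ball}(z,r_z)$ has $r_j\ge2r_z/3$. Otherwise, $j$ was scanned before $z$ and had a center within distance $2r_z$, which would have prevented $z$ from becoming a center. So each of these balls contributes at least $2/3$ to $\sum_jr_j$. Mapping each cluster to its nearest center gives

$$\nu\le\frac92\sum_ir_i. \tag{16}$$

**Step 3: Separated Cores.** Put $h_i=\lceil\log_2(2/r_i)\rceil$ and $\delta_i=r_i/(3h_i)$. Repeat the following until no cluster remains.

Choose a remaining $i$ with the largest $\delta_i$. For $0\le a\le h_i$, let $N_a$ be the set of remaining clusters within distance $2a\delta_i$ of $i$. Since $2h_i\delta_i<r_i$, we have $|N_{h_i}|\le1/r_i<2^{h_i}$. Hence some $a<h_i$ has $|N_{a+1}|\le2|N_a|$. Call $N_a$ a *core* with scale $\delta_i$, and delete $N_{a+1}$.

A core $C$ with scale $\delta_C$ is at distance more than $2\delta_C$ from every later core, and later scales are no larger. Moreover,

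$$\delta_C|C|\le1,\qquad \sum_i\delta_i\le2\sum_C\delta_C|C|. \tag{17}$$

**Step 4: Incomparable Pieces.** Cut each core $C$ into *slices* according to the window $[j\delta_C,(j+1)\delta_C)$, $j=0,1,\dots$, that contains $p(i)$. All windows used lie in $[0,2)$. Two distinct slices with intersecting windows belong to different cores. Their values of $p$ differ by less than twice the larger scale, so the slices are incomparable by (15).

Enlarge each slice by adding all elements that lie between two of its elements. The resulting set is convex. Since $p$ is monotone, its values on this set stay in the same window. Enlarged slices with intersecting windows remain incomparable, by transitivity. Those with disjoint windows have disjoint values of $p$. Hence all enlarged slices are disjoint.

Choose $\tau$ uniformly from $[0,2)$, and let $\mathcal A$ consist of the enlarged slices whose windows contain $\tau$. A slice of $C$ has $\pi_B=\delta_C/2$. Put $X=1+\mathrm{Reg}^*$. By (17) and Lemma 4.7,

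$$\sum_i\delta_i\le4\sum_B\min\{1,\pi_B|B|\}\le80(\mathrm{Reg}^*+b_q)\le80b_qX.$$

Independent assignment shows that $\mathrm{Reg}^*\le3n/4$, so $\log_2(4n/X)\ge1$. If $r_i>X/n$, then $h_i\le\log_2(4n/X)$. Therefore

$$\sum_ir_i\le X+3\log_2(4n/X)\sum_i\delta_i\le241\,b_qX\log_2(4n/X).$$

Together with (16), this proves Theorem 4.9. ∎

*Corollary 4.10.* For the lower bound, apply Lemma 4.7 to the singletons of a largest set of pairwise incomparable elements, with every $\pi_B=1$.

For the upper bound, Dilworth's (1950) theorem partitions $[n]$ into $\omega$ chains. Cut each chain into consecutive blocks of $k=\lceil\sqrt{n/\omega}\rceil$ clusters, allowing a shorter last block. There are at most $n/k+\omega$ blocks. Along each chain, the ranges of $w$ on the blocks sum to at most one. By Lemma 4.6 and (1), the regret is at most

$$b_q\Big(\frac nk+\omega\Big)+\frac34k\omega\le3b_q\sqrt{n\omega},$$

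where we used $b_q\ge3/2$. ∎
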